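# On the Complexity of Inclusion Problems for Reachable Sets of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to check, without curvature assumptions, whether the reachable set of a linear autonomous control system lies in a target set or contains it. The data are rational and scaled to unit size, $\varepsilon$ is the tolerance, and $\tau\geqslant1$ bounds the horizon times the norm of the system matrix. For $m$ inputs with interval constraints and an ellipsoidal target, both inclusions can be checked in time $2^{O(m\kappa)}$ times a polynomial in the input length, where $\kappa=\tau+\ln(1/\varepsilon)/\ln(e+\tau^{-1}\ln(1/\varepsilon))$. For fixed $m$ and $\tau$, this is polynomial in the state dimension and grows more slowly than every positive power of $1/\varepsilon$. Under the exponential time hypothesis, the exponent is optimal up to an absolute factor for all fixed $m\geqslant2$ and $\tau$ as $\varepsilon\to0$. In fixed dimension, we treat finite sums of reachable sets with polytopic or ellipsoidal control sets. For these, distances and inclusion margins are computed in time polynomial in the input length, $\tau$ and $\ln(1/\varepsilon)$.

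*Keywords:* reachable set, set-valued integral, supporting function, set inclusion, bang-bang control, computational complexity

## 1. INTRODUCTION

We work in $\mathbb R^n$ with the standard inner product $(\cdot,\cdot)$ and write $\mathcal B_r$ for the closed ball of radius $r$ about the origin. A convex compact set $\mathcal K$ has the supporting function $s(p,\mathcal K)=\max_{x\in\mathcal K}(p,x)$. For two such sets, consider the problem

$$
\min_{\|p\|=1}f(p)=J(\mathcal K,\mathcal L),\qquad f(p)=s(p,\mathcal L)-s(p,\mathcal K). \tag{1}
$$

We call $J$ the *margin*. For $\varepsilon\geqslant0$, the inequality $J\geqslant\varepsilon$ means $\mathcal K+\mathcal B_\varepsilon\subset\mathcal L$, and $J\geqslant-\varepsilon$ means $\mathcal K\subset\mathcal L+\mathcal B_\varepsilon$.

The system $x'\in Ax+\mathcal U$, $x(0)=0$, has the reachable set

$$
\mathcal R(t)=\int_0^te^{As}\mathcal U\,ds,\qquad s(p,\mathcal R(t))=\int_0^ts(p,e^{As}\mathcal U)\,ds. \tag{2}
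$$

Balashov, Biglov and Tremba [1] studied three problems for $\mathcal R(t)$ and a convex compact target $\mathcal M$.

**Problem (P1).** Compute the distance between $\mathcal R(t)$ and $\mathcal M$.

**Problem (P2).** Decide whether $\mathcal R(t)\subset\mathcal M$.

**Problem (P3).** Decide whether $\mathcal M\subset\mathcal R(t)$.

In each case one also asks for the extremal time. All three reduce to (1); the distance in (P1) is $\max\{0,-J(\{0\},\mathcal R(t)+(-\mathcal M))\}$.

The aim in [1] was a method that reaches high accuracy and depends little on the dimension. The gradient projection method was shown there to converge linearly. For (P2) and (P3), the proof requires the inner set to be strongly convex with a radius smaller than the constant of uniform smoothness of the outer set, or a local version of this condition. Under the global condition, $f$ is itself a supporting function. However, [1] also shows that a reachable set in $\mathbb R^3$ with one bounded input need not be strongly convex with any radius. For such systems $f$ is only a difference of convex functions. We ask what (P2) and (P3) cost in this situation.

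The standard approach is to approximate the reachable set [2, 3]. An approximation of accuracy $\varepsilon$ by supporting half-spaces generally uses about $\varepsilon^{-(n-1)/2}$ of them. For box-constrained inputs, time discretization gives a zonotope whose number of generators is a power of $1/\varepsilon$, and its vertices can be enumerated. Both routes have cost $(1/\varepsilon)^{O(n)}$. Krylov subspace methods [4, 5] reduce the dimension of a system with $m$ inputs and $t\|A\|\leqslant\tau$ to $O(m\kappa)$, where

$$
\kappa=\kappa(\tau,\varepsilon)=\tau+\frac{\ln(1/\varepsilon)}{\ln\left(e+\tau^{-1}\ln(1/\varepsilon)\right)}. \tag{3}
$$

The resulting bound $(1/\varepsilon)^{O(m\kappa)}$ is not polynomial in $1/\varepsilon$, even for $m=\tau=1$.

More is known for zonotopes, which correspond to $A=0$. Their containment problem is coNP-complete [6], and approximation algorithms are given in [7, 8]. Vertex enumeration is essentially optimal under the exponential time hypothesis (ETH), both for containment [9] and for norm maximization [10]. These hardness results use an unbounded number of generators, that is, of inputs. They do not address a few inputs acting in continuous time.

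We prove the following for normalized rational data. Factors polynomial in the input length are omitted here.

* For $m$ inputs with interval constraints and an ellipsoidal target, (P2) and (P3) can be solved with tolerance $\varepsilon$ in time $2^{O(m\kappa)}$ (Theorem 1). Thus the base $1/\varepsilon$ above is replaced by an absolute constant.
* Under ETH this exponent is optimal, both for fixed $\tau$ and for $\varepsilon=2^{-\tau}$ (Theorem 4). The lower bound needs one input for (P2) and two for (P3). For such fixed $m$ and fixed $\tau$, the dependence on accuracy is therefore
$$\exp\left(\Theta\left(\frac{m\ln(1/\varepsilon)}{\ln\ln(1/\varepsilon)}\right)\right).$$
* For finite sums of sets (2) with polytopic or ellipsoidal control sets, the margin can be computed in time $(w+\tau+\ln(1/\varepsilon))^{O(n)}$, where $w$ counts the vertices and ellipsoids (Theorem 2). In fixed dimension, the cost is polynomial in the number of correct digits.

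Several ingredients have earlier sources. The encoding of switching times by power sums comes from the Markov moment problem and has been used in time-optimal control [11, 12]. We use it to describe the supporting function by quadratic equations in a linear number of unknowns, up to a choice of connected components. The proof of Theorem 2 uses Newman's rational approximation of the sign function [13]. It also passes from roots to coefficients through symmetric functions, in the spirit of [14]. Related results are the approximation schemes for sums of algebraic functions in [15], which are polynomial in $1/\varepsilon$, and the polylogarithmic parametrizations of semialgebraic sets in [16].

### 1.1. Notation and Auxiliary Results

Put $\|\mathcal K\|=\max_{x\in\mathcal K}\|x\|$, and let $h$ be the Hausdorff distance. For a positive semidefinite matrix $Q$, the ellipsoid $\mathcal E(c,Q)$ is the set with supporting function $(p,c)+\sqrt{(p,Qp)}$. It may be degenerate. Ellipsoids are specified by $c$ and $Q$, and polytopes by their vertices.

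A *polynomial set of order $k$* is a convex compact set whose supporting function has one of the forms

$$
\text{(a)}\quad\int_0^1\max_{1\leqslant a\leqslant v}(p,\gamma_a(s))\,ds,\qquad\qquad
\text{(b)}\quad\int_0^1\sqrt{(p,Q(s)p)}\,ds.
$$

Here the $\gamma_a$ are polynomial curves of degree less than $k$. The symmetric matrix polynomial $Q(s)$ has degree less than $2k$ and is positive semidefinite on $[0,1]$. All coefficients are rational. An ellipsoid with rational data is a sum of two such sets with constant integrands.

**Lemma 1.** *Let $t\|A\|\leqslant\tau$, $\tau\geqslant1$, $0<\varepsilon\leqslant1/2$, and let $k\geqslant10\kappa(\tau,\varepsilon)$ be an integer. Put*

$$
\mathcal R'=\int_0^1t\,\Gamma(s)\,\mathcal U\,ds,\qquad\Gamma(s)=\sum_{j<k}\frac{(tAs)^j}{j!}.
$$

*Then $h(\mathcal R(t),\mathcal R')\leqslant\varepsilon t\|\mathcal U\|$.*

For rational data, $\mathcal R'$ is of type (a) if $\mathcal U$ is a polytope. It is a sum of sets of types (a) and (b) if $\mathcal U$ is an ellipsoid.

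It will be convenient to have leading coefficients that do not depend on $p$. For a small rational $\eta>0$, define

$$
g_a(p,s)=(p,\gamma_a(s))+a\eta s^k,\qquad D_{aa'}=g_a-g_{a'},\qquad P(p,s)=(p,Q(s)p)+\eta^2s^{2k}. \tag{4}
$$

Replacing the integrands in (a) and (b) by $\max_ag_a$ and $\sqrt P$ changes the integrals by at most $v\eta$ and $\eta$, respectively. As polynomials in $s$, both $D_{aa'}$, $a\ne a'$, and $P$ have constant nonzero leading coefficients.

We use the following standard result of real algebraic geometry.

**Proposition 1** [17, Chapter 13; 18]. *Consider $q$ polynomials of degree at most $d\geqslant2$ in $\nu$ real variables, with rational coefficients of bit length at most $B$. In $(qd)^{O(\nu)}\operatorname{poly}(B)$ bit operations one can compute a finite set of real algebraic points meeting every connected component of every nonempty set defined by prescribing the signs of these polynomials. The signs at these points are also computed. Their coordinates can be approximated to $2^{-b}$ in $(qd)^{O(\nu)}\operatorname{poly}(B+b)$ operations.*

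The next two lemmas are needed only in Section 3.

**Lemma 2.** *For all integers $d,b\geqslant1$ there is a list of at most $4d^5$ pairs of polynomials $U,V\in\mathbb Q(i)[c_0,\dots,c_{d-1}]$, of degree $(d+b)^{O(1)}$, with the following property. If all roots of $z^d+\sum_{j<d}c_jz^j$ lie in the closed unit disc, then each root is within $2^{-b}$ of $U(c)/V(c)$ for some pair with $V(c)\ne0$. The polynomials can be evaluated at any rational $c$ in time polynomial in $d$, $b$ and the length of $c$.*

**Lemma 3.** *For an integer $b\geqslant2$, one can construct in time $\operatorname{poly}(b)$ a quadrature rule on $[0,1]$ with $O(b^2)$ rational nodes and with rational weights of total modulus $2^{O(b)}$. Its error is at most $3H2^{-b}$ for every continuous $\psi:[0,1]\to[-H,H]$ whose restriction to $I=(2^{-b-2},1-2^{-b-2})$ extends holomorphically, with modulus at most $H$, to $\{\operatorname{Re}z\in I,\ |\operatorname{Im}z|<1\}$.*

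### 1.2. Assumptions on the Data

All data are rational, and $\ell$ denotes their total bit length. The bound $\tau$ is a positive integer, and $\varepsilon\in\{1/2,1/4,\dots\}$. Algorithms are deterministic, and time means the number of bit operations.

To *check $\mathcal K\subset\mathcal L$ with tolerance $\varepsilon$* is to answer "yes" if $\mathcal K\subset\mathcal L$ and "no" if $\mathcal K\not\subset\mathcal L+\mathcal B_\varepsilon$. Either answer is allowed in the remaining case.

Each result uses some of the following assumptions.

1. $t\|A\|\leqslant\tau$, and $\mathcal M$ is an ellipsoid with $\|\mathcal M\|\leqslant1$.
2. $\mathcal U=\mathcal U_1+\dots+\mathcal U_m$, where each $\mathcal U_j$ is a polytope with at most $v$ vertices, and $t\sum_j\|\mathcal U_j\|\leqslant1$.
3. $\mathcal K$ and $\mathcal L$ are finite sums of sets $\int_0^{t_j}e^{A_js}\mathcal U_j\,ds$, where each $\mathcal U_j$ is a polytope or an ellipsoid. Moreover, $t_j\|A_j\|\leqslant\tau$ and $\sum_jt_j\|\mathcal U_j\|\leqslant1$. The total number of vertices and ellipsoids is $w$.

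A system with $m$ inputs subject to interval constraints corresponds to $v=2$. The bounds by $1$ can be achieved by a homothety and only fix the unit in which $\varepsilon$ is measured.

### 1.3. Structure of the Paper

Section 2 treats the inclusions in arbitrary dimension, and Section 3 treats all three problems in fixed dimension. Section 4 contains the lower bounds. Section 5 deals with the extremal time. Proofs are collected in the Appendix.

## 2. PROBLEMS (P2) AND (P3) IN ARBITRARY DIMENSION

Assumptions: 1, 2.

Consider first one input. After the truncation in Lemma 1, an extremal control switches at the roots of a polynomial of degree less than $k$. Taking the switching times as unknowns gives equations of degree about $k$ in about $k$ variables, and hence a cost $k^{O(k)}$.

We instead take as unknowns the coefficients of the polynomials whose roots are the switching times. Divisibility and Newton's identities are quadratic equations in these unknowns and the power sums of the roots. The equations also have extraneous solutions, for example ones with nonreal switching times. After we add a Bézout identity that prevents roots from colliding, the meaningful and extraneous solutions lie in different connected components. It is then enough to examine one point in each component.

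**Proposition 2.** *Let $\mathcal K,\mathcal L\subset\mathbb R^n$ be sums of $N$ sets in total. Suppose that each summand is an ellipsoid or a polynomial set of type (a) and order $k$ with at most $v$ curves. Then $J(\mathcal K,\mathcal L)$ can be computed with error at most $\varepsilon$ in time*

$$
2^{O(n+Nv^4k)}\operatorname{poly}(\ell+\ln(1/\varepsilon)).
$$

The truncated reachable set lies in a subspace of dimension at most $mvk$. This allows us to remove $n$ from the exponent.

**Theorem 1.** *Under Assumptions 1 and 2, each of the inclusions $\mathcal R(t)\subset\mathcal M$ and $\mathcal M\subset\mathcal R(t)$ can be checked with tolerance $\varepsilon$ in time*

$$
2^{O(v^4m\,\kappa(\tau,\varepsilon))}\operatorname{poly}(\ell).
$$

*The implied constant and the degree of the polynomial are absolute.*

The theorem requires no controllability and no condition on the spectrum of $A$. Switching functions may have multiple roots, which are what destroys strong convexity in the example of [1].

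**Remark 1.** If $A$ is nilpotent, then $\mathcal R(t)$ is already a sum of polynomial sets of order $n$. For $v=2$, Proposition 2 then gives both margins in time $2^{O(mn)}\operatorname{poly}(\ell+\ln(1/\varepsilon))$.

## 3. PROBLEMS (P1)–(P3) IN FIXED DIMENSION

Assumption: 3.

When $n$ is small, we want no unknowns other than $p$, however many switchings occur. By Lemma 2, the singularities of the integrands are approximated by a short list of rational functions of $p$. We split the time interval at all values in this list and apply Lemma 3 to each piece. Superfluous splitting points do no harm, so we need not identify the useful ones. The result is a piecewise rational approximation of $f$ with low degree.

**Proposition 3.** *Let $\mathcal K,\mathcal L\subset\mathbb R^n$ be sums of polynomial sets of order $k$, given by $w$ curves and matrix polynomials in total. Suppose that all their coefficients have norm at most $2^B$, $B\geqslant1$. Then $J(\mathcal K,\mathcal L)$ can be computed with error at most $\varepsilon$ in time*

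$$
(w+k+B+\ln(1/\varepsilon))^{O(n)}\operatorname{poly}(\ell).
$$

**Theorem 2.** *Under Assumption 3, the margin $J(\mathcal K,\mathcal L)$ can be computed with error at most $\varepsilon$ in time*

$$
(w+\tau+\ln(1/\varepsilon))^{O(n)}\operatorname{poly}(\ell).
$$

Taking $A_j=0$ shows that finite sums of ellipsoids, the second class of sets considered in [1], are included.

Proposition 3 also gives a bound in arbitrary dimension for ellipsoidal controls.

**Corollary 1.** *Let Assumption 1 hold, and let $\mathcal U$ be an ellipsoid of dimension $m\geqslant1$ with $t\|\mathcal U\|\leqslant1$. Then (P2) and (P3) can be solved with tolerance $\varepsilon$ in time $(2+\tau+\ln(1/\varepsilon))^{O(m\kappa)}\operatorname{poly}(\ell)$. For fixed $\tau$, this is $(1/\varepsilon)^{O(m)}\operatorname{poly}(\ell)$.*

**Remark 2.** Under ETH, the exponent $O(n)$ in Theorem 2 cannot be replaced by $o(n)$. For a rational zonotope $\mathcal Z$ we have $J(\mathcal Z,\{0\})=-\|\mathcal Z\|$, and polynomially many digits determine the rational number $\|\mathcal Z\|^2$ exactly. By [10], ETH excludes computing it in time $\rho(n)\ell^{o(n)}$ for any computable function $\rho$.

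## 4. LOWER BOUNDS

Assumptions: 1, 2 with $v=2$.

For a graph $G$, let $\operatorname{mc}(G)$ be the largest number of edges in a cut. The next theorem shows that a bounded number of inputs can encode a number of vertices proportional to $\kappa$. The systems used consist of chains of integrators.

**Theorem 3.** *There is an absolute constant $C\geqslant1$ with the following property. Let $m\geqslant1$ and $1\leqslant\tau\leqslant r$ be integers, and put $\Omega=m(er/\tau)^r$. Given a simple graph $G$ on $mr$ vertices and an integer $1\leqslant\theta\leqslant(mr)^2$, one can construct in time $\operatorname{poly}(mr)$*

*(i) an instance of (P2) in which $\mathcal U$ is a sum of $m$ segments;*

*(ii) an instance of (P3) in which $\mathcal U$ is a sum of $2m$ segments.*

*Both instances satisfy Assumptions 1 and 2 with $t=1$, $0\in\mathcal U$, a nilpotent matrix $A$ and a nondegenerate ellipsoid $\mathcal M$. In each, the margin of the inclusion satisfies*

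$$
J>\Omega^{-C}\quad\text{if }\operatorname{mc}(G)<\theta,\qquad\qquad J<-\Omega^{-C}\quad\text{if }\operatorname{mc}(G)\geqslant\theta.
$$

We use ETH in its usual form: for some $c'>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{c'N})$ [19].

**Theorem 4.** *Assume ETH. There is an absolute constant $c>0$ such that the following holds for every fixed $m\geqslant1$ in (P2) and every fixed $m\geqslant2$ in (P3). No algorithm solves the problem with tolerance $\varepsilon$, for all data satisfying Assumptions 1 and 2 with $v=2$, in time*

$$
2^{cm\kappa(\tau,\varepsilon)}\operatorname{poly}(\ell).
$$

*This remains true if $\tau$ is restricted to any one fixed value. It also remains true if $\tau$ varies and $\varepsilon=2^{-\tau}$.*

**Remark 3.** Hardness begins as soon as the relation between the radii in [1] is relaxed. Take $m=1$ in Theorem 3(i), and thicken the segment to a nondegenerate ellipsoid of width $\Omega^{-O(1)}$, thin enough to preserve the sign of $J$. An ellipsoid with extreme semiaxes $\lambda_1\geqslant\lambda_n$ is strongly convex with radius $\lambda_1^2/\lambda_n$, and these radii integrate [1, Section 1.1]. The reachable set thus becomes strongly convex with a radius $R_1=\Omega^{O(1)}$.

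Fix a rational $\gamma>0$ and add $\mathcal B_\rho$, $\rho=R_1/\gamma$, to both sets. The margin does not change. Hence finding its sign is NP-hard even when the outer set is uniformly smooth with constant $\rho$ and the inner set is strongly convex with radius $(1+\gamma)\rho$.

## 5. FINDING THE EXTREMAL TIME

Let $0\in\mathcal U$, and let the assumptions of Theorem 1 or Theorem 2 hold at $t=T$. Then $\mathcal R(t)$ increases on $[0,T]$, and

$$
h(\mathcal R(t),\mathcal R(t'))\leqslant e^\tau|t-t'|/T.
$$

For (P2), suppose that the answer is "yes" at $0$ and "no" at $T$. Bisection maintains times $t_-<t_+$ with these respective answers. After $O(\tau+\ln(1/\varepsilon))$ steps, the two reachable sets are within $\varepsilon$ of each other, so

$$
\mathcal R(t_+)\not\subset\mathcal M,\qquad\mathcal R(t_+)\subset\mathcal M+\mathcal B_{2\varepsilon}.
$$

Thus $t_+$ lies between the maximal times for $\mathcal M$ and for its $2\varepsilon$-neighbourhood.

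For (P3), the same procedure with the answers reversed gives $t_-$ such that $\mathcal M\not\subset\mathcal R(t_-)$ and $\mathcal M\subset\mathcal R(t_-)+\mathcal B_{2\varepsilon}$. For (P1), apply it with Theorem 2 to the inclusion $\{0\}\subset\mathcal R(t)+(-\mathcal M)$. The number of steps is absorbed by the stated time bounds.

## 6. CONCLUSION

For systems with interval input constraints and ellipsoidal targets, the superpolynomial part of the cost of checking inclusions is governed by $m\kappa(\tau,\varepsilon)$ and does not involve the state dimension. Under ETH, this exponent is sharp in the two regimes of Theorem 4. In fixed dimension, high accuracy can be reached in polynomial time for polytopic and ellipsoidal controls, without curvature assumptions.

These are worst-case bounds, and we make no claim about practical speed. The matching lower bound for (P3) with one input remains open, as does the optimal exponent for ellipsoidal controls.

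## APPENDIX

### A.1. PROOF OF LEMMA 1

Put $y=\tau^{-1}\ln(1/\varepsilon)$. Since $\ln(e+y)\leqslant\sqrt{e+y}$,

$$
\frac\kappa\tau\geqslant1+\frac y{\sqrt{e+y}}\geqslant\sqrt{\frac{e+y}e}.
$$

Hence $k/(e\tau)\geqslant2\sqrt{e+y}$. For $s\in[0,1]$,

$$
\|e^{tAs}-\Gamma(s)\|\leqslant2(e\tau/k)^k\leqslant(e+y)^{-k/2}\leqslant\varepsilon.
$$

Rescale time in (2) to $[0,1]$ and compare supporting functions. □

### A.2. PROOF OF LEMMA 2

Denote the roots, with multiplicity, by $z_1,\dots,z_d$. Put $q=4d^2$ and $\zeta=2^{-b}/(4q)$. The list is indexed by

$$
u\in\{1+ij/d^2:0\leqslant j\leqslant d^2\},\qquad\rho\in\{\zeta(1+j/d^2):0\leqslant j\leqslant d^2\},\qquad r\in\{1,\dots,d\}.
$$

*Choice of $u$ and $\rho$.* For $x\ne0$, at most one $u$ satisfies $|\operatorname{Re}(ux)|<|x|/q$. Indeed, two such values would give $|\operatorname{Im}x|<|x|/2$ and $|\operatorname{Re}x|<3|x|/4$, which is impossible. So some $u$ satisfies

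$$
|\operatorname{Re}u(z_j-z_l)|\geqslant|z_j-z_l|/q\qquad\text{for all }j,l. \tag{A.1}
$$

Put $x_{jl}=u(z_j-z_l)+\rho$. For each pair $(j,l)$, at most one $\rho$ gives $|\operatorname{Re}x_{jl}|<2\zeta/q$. Choose a value that is excluded by no pair. By (A.1), $|x_{jl}|\leqslant\sqrt2q(|\operatorname{Re}x_{jl}|+2\zeta)+2\zeta$. Consequently,

$$
2\zeta/q\leqslant|x_{jl}|\leqslant4,\qquad|x_{jl}|\leqslant3q^2|\operatorname{Re}x_{jl}|. \tag{A.2}
$$

The sets $\{l:\operatorname{Re}x_{jl}>0\}$ are nested, and the $j$th contains $j$. Let $r_j$ be its cardinality. If $r_j=r_l$, the two sets coincide, so $|\operatorname{Re}u(z_j-z_l)|<\rho$. Thus

$$
r_j=r_l\quad\Longrightarrow\quad|z_j-z_l|\leqslant q\rho\leqslant2^{-b-1}. \tag{A.3}
$$

*Approximation of the signs.* Following Newman [13], let $E(x)=\prod_a(x+a)^\nu$, where $a$ runs over the powers of two in $[2\zeta/q,4]$. Suppose that $x$ satisfies (A.2) and $\operatorname{Re}x>0$. Every ratio $|a-x|/|a+x|$ is at most $1$. For the value with $|x|\leqslant a<2|x|$,

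$$
\frac{|a-x|^2}{|a+x|^2}=1-\frac{4a\operatorname{Re}x}{|a+x|^2}\leqslant1-\frac1{4q^2}.
$$

Put $\vartheta=2^{-b}/(64d^2)$ and choose $\nu=O(q^2\ln(1/\vartheta))$ so that $|E(-x)/E(x)|\leqslant\vartheta$. Then

$$
\sigma_{jl}=\frac{E(x_{jl})}{E(x_{jl})+E(-x_{jl})}
$$

is defined. It is within $2\vartheta$ of $1$ if $\operatorname{Re}x_{jl}>0$, and within $2\vartheta$ of $0$ otherwise.

*Construction of the list.* Define

$$
W(z,y)=\prod_{l=1}^d\bigl[yE(u(z-z_l)+\rho)+E(-u(z-z_l)-\rho)\bigr]=\sum_rW_r(z)y^r,\qquad D(z)=W(z,1),
$$

$$
U=\sum_jz_jW_r(z_j)\prod_{l\ne j}D(z_l),\qquad V=\sum_jW_r(z_j)\prod_{l\ne j}D(z_l).
$$

Both $U$ and $V$ are symmetric in the roots and have total degree at most $d^2\deg E+1$. They are therefore polynomials in $c$ of at most that degree.

They are the coefficients of $y$ in $\prod_j(D(z_j)+yz_jW_r(z_j))$ and $\prod_j(D(z_j)+yW_r(z_j))$. Any product $\prod_j\Phi(z_j)$ equals $\det\Phi(C)$, where $C$ is the companion matrix. Thus $W$, and then $U$ and $V$, can be evaluated at a rational $c$ by determinants of polynomial matrices in at most two variables. This takes polynomial time.

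*The error.* For the chosen $u$ and $\rho$,

$$
W(z_j,y)/D(z_j)=\prod_l(\sigma_{jl}y+1-\sigma_{jl}).
$$

Each coefficient differs from the corresponding coefficient of $y^{r_j}$ by at most $(1+4\vartheta)^d-1\leqslant8d\vartheta$.

Fix a root $z_l$, take $r=r_l$, and put $\omega_j=W_r(z_j)/D(z_j)$. Let $N\geqslant1$ be the number of indices with $r_j=r$. Then $|\sum_j\omega_j|\geqslant N-8d^2\vartheta>0$, so $V\ne0$. By (A.3),

$$
\left|\frac UV-z_l\right|=\frac{|\sum_j(z_j-z_l)\omega_j|}{|\sum_j\omega_j|}\leqslant\frac{N2^{-b-1}+16d^2\vartheta}{N-8d^2\vartheta}\leqslant2^{-b}.\qquad\square
$$

### A.3. PROOF OF LEMMA 3

For the nodes $i/(r+1)$, $1\leqslant i\leqslant r$, the moduli of the coefficients of the $i$th Lagrange basis polynomial sum to at most

$$
\frac{2^{r-1}(r+1)^{r-1}}{(i-1)!\,(r-i)!}=2^{O(r)}. \tag{A.4}
$$

Divide each interval $[2^{-j-1},2^{-j}]$, $1\leqslant j<b$, and its reflection about $1/2$ into eight equal parts. On each part, use the interpolatory rule with $b$ nodes placed as above. The bound on the weights follows from (A.4).

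If a part has length $\Delta$, the discs of radius $4\Delta$ centred on it lie in the domain of holomorphy. By Cauchy's estimate, the interpolation error there is at most $\Delta^b\max|\psi^{(b)}|/b!\leqslant H4^{-b}$. The two omitted end intervals contribute at most $2H2^{-b}$. □

### A.4. PROOF OF PROPOSITION 2

Apply (4) to the summands of type (a), with $\eta=\varepsilon/(4Nv)$, and leave the ellipsoids unchanged. This replaces $f$ by a function $F$ with $|F-f|\leqslant\varepsilon/4$.

*Equations for one summand.* Choose an integer $d$ with $2\leqslant d\leqslant2+k\binom v2$, and integers $0\leqslant d_a\leqslant d$. Introduce the following real polynomials in $s$ with unknown coefficients:

* a monic polynomial $G$ of degree $d$;
* monic polynomials $S_a^+,S_a^-$ of degree $d_a$;
* polynomials $X,Y,T_a^\pm,H_{aa'}$, $a<a'$, of degree at most $d$.

Impose the identities

$$
\begin{gathered}
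G(0)=G(1)=0,\qquad XG+Y\,\partial_sG=1,\\
G\,\partial_sD_{aa'}=D_{aa'}H_{aa'},\qquad S_a^\pm T_a^\pm=G.
\end{gathered} \tag{A.5}
$$

Also introduce the power sums $\pi_{a,j}^\pm$, $1\leqslant j\leqslant k+1$, of the roots of $S_a^\pm$. For a polynomial $s^{d_a}+c_1s^{d_a-1}+\dots+c_{d_a}$, with $c_j=0$ for $j>d_a$, they are determined by Newton's identities

$$
\pi_j+c_1\pi_{j-1}+\dots+c_{j-1}\pi_1+jc_j=0. \tag{A.6}
$$

Finally, write $g_a(p,s)=\sum_{j=0}^kg_{a,j}(p)s^j$ and introduce an unknown $I$ satisfying

$$
I=\sum_a\sum_{j=0}^k\frac{g_{a,j}(p)}{j+1}\left(\pi_{a,j+1}^+-\pi_{a,j+1}^-\right). \tag{A.7}
$$

The coefficients $g_{a,j}$ are affine in $p$. Thus (A.5)–(A.7) are equations of degree at most two in $p$ and $O(v^4k)$ other unknowns. There are $2^{O(v^4k)}$ choices of the degrees.

*Proper solutions.* In any real solution, $G$ has simple roots by the Bézout identity. Every root of $D_{aa'}$ is a root of $G$, as follows by comparing orders of vanishing in (A.5).

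Let $0=s_0<\dots<s_r=1$ be the roots of $G$ in $[0,1]$. On each interval $(s_{l-1},s_l)$, one of the $g_a$ is strictly larger than all the others. Call the solution *proper* if, for every $a$, the roots of $S_a^+$ and $S_a^-$ are exactly the right and left endpoints, respectively, of the intervals on which $g_a$ is largest. For a proper solution, (A.7) gives

$$
I=\int_0^1\max_ag_a(p,s)\,ds. \tag{A.8}
$$

Every $p$ extends to a proper solution for some choice of the degrees. Indeed, take for $G$ the monic squarefree part of $s(s-1)\prod_{a<a'}D_{aa'}$, and define $S_a^\pm$ by the required endpoints. The remaining polynomials then exist and have the prescribed degree bounds.

For fixed degrees, *properness is constant on each connected component of the real solution set*. To see this, consider solutions near a given one. The simple roots of $G$ vary continuously, real roots remain real, and nonreal roots remain nonreal. The roots $0$ and $1$ stay fixed, so no root enters or leaves $[0,1]$. Each monic divisor $S_a^\pm$ selects a locally constant subset of these moving roots. Each $D_{aa'}$ is nonzero at the midpoint of each interval $(s_{l-1},s_l)$, so its sign there is locally constant. All the data in the definition of properness are therefore locally constant, which proves the claim.

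*The algorithm.* Write these equations for all summands of type (a), with a common vector $p$. For each ellipsoid $\mathcal E(c,Q)$, add new unknowns and equations

$$
y=y_0^2,\qquad y^2=(p,Qp),\qquad I=(p,c)+y.
$$

For a rational level $\alpha$, add

$$
\|p\|^2=1,\qquad\sum\pm I+z^2=\alpha,
$$

with plus signs for the summands of $\mathcal L$ and minus signs for those of $\mathcal K$. Summing the squares of all the equations gives one equation of degree at most four in $O(n+Nv^4k)$ unknowns.

Apply Proposition 1 to this equation for every choice of the degrees. In time $2^{O(n+Nv^4k)}$ times a polynomial in the bit lengths, we obtain a list of unit vectors $p$.

If $\min_{\|p\|=1}F\leqslant\alpha$, some solution is proper for all summands. The sample point in its component is also proper. By (A.8), the list then contains a vector with $F(p)\leqslant\alpha$.

Evaluate $F$ at every listed vector with error at most $\varepsilon/8$. It suffices to approximate the vector and then the real roots of the univariate polynomials $D_{aa'}$ to polynomially many digits, and to integrate the $g_a$ between these roots. If some computed value is at most $\alpha+\varepsilon/8$, then $\min F\leqslant\alpha+\varepsilon/4$. Otherwise $\min F>\alpha$.

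Since $|F|\leqslant2^{\operatorname{poly}(\ell)}$ on the sphere, polynomially many bisection steps in $\alpha$ determine $\min F$ within $\varepsilon/2$. □

### A.5. PROOF OF THEOREM 1

Put $\delta=\varepsilon^2/32$. Since $\delta\geqslant\varepsilon^7$, Lemma 1 gives $h(\mathcal R(t),\mathcal R')\leqslant\delta$ with $k=O(\kappa(\tau,\varepsilon))$.

Let $\mathcal V$ be spanned by the first coordinate vector and the vectors $A^ju$, where $j<k$ and $u$ is a vertex of some $\mathcal U_i$. Then $\mathcal R'\subset\mathcal V$ and $1\leqslant\dim\mathcal V\leqslant mvk+1$. Write $\mathcal M=\mathcal E(c,Q)$.

For each problem, we either answer "no" immediately or construct $\mathcal K,\mathcal L\subset\mathcal V$. Their margin within $\mathcal V$ will be at least $2\delta$ when "yes" is required, and at most $-2\delta$ when "no" is required.

*Problem (P2).* Let $\mathcal M'=\mathcal E(c,Q+\varepsilon^2I/4)$. Since $\|Q\|\leqslant1$, comparison of supporting functions gives

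$$
\mathcal M+\mathcal B_{3\delta}\subset\mathcal M'\subset\mathcal M+\mathcal B_{\varepsilon/2}.
$$

If $\mathcal R(t)\subset\mathcal M$, then $\mathcal R'+\mathcal B_{2\delta}\subset\mathcal M'$. We may therefore answer "no" if $\mathcal V$ misses the interior of $\mathcal M'$.

Otherwise take $\mathcal K=\mathcal R'$ and $\mathcal L=\mathcal M'\cap\mathcal V$. Completing the square gives rational data for the ellipsoid $\mathcal L$. In the "yes" case, the margin is at least $2\delta$. In the "no" case, some point of $\mathcal R'$ is at distance greater than $\varepsilon/2-\delta\geqslant2\delta$ from $\mathcal M'$, and hence from $\mathcal L$.

*Problem (P3).* Let $\Pi$ be the orthogonal projector onto $\mathcal V$. If $\mathcal M\subset\mathcal R(t)$, then $\mathcal M\subset\mathcal V+\mathcal B_\delta$, and so

$$
\|(I-\Pi)c\|\leqslant\delta,\qquad(I-\Pi)Q(I-\Pi)\preceq\delta^2I.
$$

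Test these conditions exactly and answer "no" if either fails. Otherwise every point of $\mathcal M$ is within $2\delta$ of its projection. Take

$$
\mathcal K=\Pi\mathcal M,\qquad\mathcal L=\mathcal R'+(\mathcal B_{3\delta}\cap\mathcal V).
$$

In the "yes" case, $\mathcal K\subset\mathcal R'+(\mathcal B_\delta\cap\mathcal V)$, so the margin is at least $2\delta$. In the "no" case, some point of $\mathcal K$ is at distance greater than $\varepsilon-6\delta\geqslant2\delta$ from $\mathcal L$.

*Reduction of the dimension.* Gram–Schmidt orthogonalization and scaling by powers of two give a rational matrix $W$ whose columns form an orthogonal basis of $\mathcal V$ and have lengths in $[1/2,1]$. We have $s(q,W^\top\mathcal K)=s(Wq,\mathcal K)$, and likewise for $\mathcal L$. Hence $J(W^\top\mathcal K,W^\top\mathcal L)$ is at least $\delta$ or at most $-\delta$ in the two respective cases.

Compute this margin with error $\delta/2$ by Proposition 2. There are at most $m+2$ summands, and the dimension is at most $mvk+1$. All preliminary computations take time polynomial in $\ell$, $k$ and $\ln(1/\varepsilon)$. Since $\ln(1/\varepsilon)=O(\kappa^2)$, the stated bound follows. □

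### A.6. PROOF OF PROPOSITION 3

Put $Z=w+k+B+\ln(1/\varepsilon)$. Apply (4) to all summands, with $\eta=\varepsilon/(8w)$. Then $f$ is within $\varepsilon/8$ of

$$
F(p)=\sum\pm\int_0^1\varphi(p,s)\,ds,
$$

where each $\varphi$ is of the form $\max_ag_a$ or $\sqrt P$. For $\|p\|=1$ and complex $|s|\leqslant2$, all the numbers $|g_a|$ and $|P|^{1/2}$ are at most $H=2^{O(Z)}$. By Cauchy's bound, all roots in $s$ of the $D_{aa'}$ and $P$ have modulus $2^{O(Z)}$.

*Splitting points.* Let $\zeta=2^{-O(Z)}$ be chosen below. Rescale $s$ so that these roots lie in the unit disc, and divide each polynomial by its constant leading coefficient. The resulting coefficients have degree at most two in $p$.

Apply Lemma 2, undo the scaling, and take real parts using $\operatorname{Re}(U/V)=\operatorname{Re}(U\overline V)/|V|^2$. Add the constants $0$ and $1$. We obtain real rational functions

$$
t_1(p),\dots,t_L(p),\qquad L=O(w^2k^5),
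$$

of degree $Z^{O(1)}$, with nonnegative denominators. For every unit $p$, the real part of each root is within $\zeta$ of some $t_j(p)$ that is defined at $p$. The number $L$ does not depend on $\zeta$.

The numerators and denominators can be computed by evaluation and interpolation on a grid of $Z^{O(n)}$ integer points. This takes time $Z^{O(n)}\operatorname{poly}(\ell)$.

*Quadrature.* Fix a unit $p$. Split $[0,1]$ at the defined values $t_j(p)$ that belong to it. If $[\alpha,\beta]$ is one of the pieces, no root lies in the strip

$$
\alpha+\zeta<\operatorname{Re}s<\beta-\zeta.
$$

Each integrand therefore extends holomorphically from $(\alpha+\zeta,\beta-\zeta)$ to this strip. The extension is a single $g_a$ or a branch of $\sqrt P$.

Apply the rule of Lemma 3, rescaled, on every piece. If $\beta-\alpha\geqslant2^{b+2}\zeta$, the error for one integrand is at most $3H2^{-b}(\beta-\alpha)$. On a shorter piece, both the integral and the quadrature sum have modulus at most $2^{O(b)}H\zeta$. The total error is at most

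$$
wH\left(3\cdot2^{-b}+L\,2^{O(b)}\zeta\right).
$$

Choose first $b=O(Z)$ and then $\zeta=2^{-O(Z)}$ to make it at most $\varepsilon/8$.

Next, replace the square root at the nodes by a piecewise polynomial function on $[0,H^2]$. Use zero on $[0,4^{-b'}]$. On each subsequent interval $(4^{j-1},4^j]$, write $\sqrt x=2^j\sqrt{1-y}$, where $0\leqslant y<3/4$, and truncate the binomial series. Taking $b'$ and the degree to be $O(Z)$ adds at most $\varepsilon/8$ to the total error.

Denote the resulting function by $\widetilde F$. On the sphere, $|\widetilde F-f|\leqslant3\varepsilon/8$.

*Minimization.* Collect the following polynomials in $p$:

* $\|p\|^2-1$ and the denominators of the $t_j$;
* the numerators of all differences $t_j-t_l$;
* the numerators of $D_{aa'}(p,s)$ and $P(p,s)-4^i$ at $s=t_j+x(t_l-t_j)$, for all $j,l$, all quadrature nodes $x$, and all breakpoints $4^i$ used above.

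Write each fraction over a product of powers of the denominators of $t_j$ and $t_l$. There are $Z^{O(1)}$ polynomials, each of degree $Z^{O(1)}$. Their signs determine the splitting, the largest $g_a$ at each node, and the piece used for each square root.

On each sign class within the sphere, $\widetilde F$ is therefore one explicit rational function of degree $Z^{O(1)}$ with positive denominator. Proposition 1 lists the nonempty classes. On each class, another application decides whether $\widetilde F\leqslant\alpha$ somewhere. Bisection with $O(Z)$ steps finds $\inf\widetilde F$ within $\varepsilon/2$. The total time is $Z^{O(n)}\operatorname{poly}(\ell)$. □

### A.7. PROOFS OF THEOREM 2 AND COROLLARY 1

For Theorem 2, apply Lemma 1 with accuracy $\varepsilon/2$ to every summand. The margin changes by at most $\varepsilon/2$. The resulting polynomial sets have order $O(\tau+\ln(1/\varepsilon))$. They are given by at most $2w$ curves and matrix polynomials, whose coefficients have norm at most $e^{2\tau}$. Apply Proposition 3 with accuracy $\varepsilon/2$.

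For Corollary 1, repeat A.5 with the vertices replaced by the centre of $\mathcal U$ and a basis of the range of its matrix. Then $\dim\mathcal V\leqslant(m+1)k+1$. In the last step use Proposition 3, with $w=O(1)$ and $B=O(\tau)$. For fixed $\tau$ we have $\kappa\ln(2+\tau+\ln(1/\varepsilon))=O(\ln(1/\varepsilon))$, which gives the last assertion. □

### A.8. PROOF OF THEOREM 3

Put $N=mr$, and label the vertices by $a=(j,i)$, $1\leqslant j\leqslant m$, $1\leqslant i\leqslant r$. For $y\in\mathbb R^N$, put

$$
\operatorname{cut}(y)=\sum_{aa'\in E(G)}(y_a-y_{a'})^2.
$$

This is a convex quadratic form whose matrix has norm at most $N$. Its maximum on $\{0,1\}^N$ is $\operatorname{mc}(G)$. All constants in $\Omega^{O(1)}$ below are absolute. Note that $N$, $2^r$ and $e^\tau$ are at most $\Omega$.

A *chain of length $d\leqslant4r$* is the system with $A_0e_l=\tau e_{l+1}$ for $0\leqslant l<d-1$ and $A_0e_{d-1}=0$. The formula

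$$
g(s)=(p,e^{A_0s}e_0)=\sum_{l<d}p_l\frac{\tau^ls^l}{l!}
$$

identifies vectors $p\in\mathbb R^d$ with polynomials of degree less than $d$. The factors $\tau^l/l!$ lie between $(\tau/(4r))^{4r}$ and $e^\tau$. Together with Lagrange interpolation and (A.4), this gives

$$
\Omega^{-O(1)}\|p\|\leqslant\max_{[0,1]}|g|\leqslant\Omega^{O(1)}\|p\|. \tag{A.9}
$$

Both constructions use $m$ independent chains, with first basis vectors $b_1,\dots,b_m$. All sets constructed have norm at most $\Omega^{O(1)}$. A final homothety therefore gives the normalization and changes only the constant $C$.

**Part (i).** Take chains of length $4r$ and $\mathcal U_j=[0,b_j]$. Let $\lambda_i$ be the Lagrange basis polynomials for $s_i=i/(r+1)$, and put

$$
\omega(s)=12\sum_{i=1}^r(s-s_i)^2\lambda_i(s)^4.
$$

Its degree is less than $4r$. Let $\rho(s)$ be the distance to the nearest node, and let $I_i\subset[0,1]$ be the interval on which that node is $s_i$.

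Since $\sum_i\lambda_i=1$, we have $\sum_i\lambda_i^4\geqslant r^{-3}$. Using also Taylor's formula and (A.4), we obtain, for $s\in I_i$ and some $\Lambda=2^{O(r)}$,

$$
\omega\geqslant12\rho^2/r^3,\qquad|\omega-12\rho^2|\leqslant\Lambda\rho^3,\qquad|\lambda_{i'}(s)-\lambda_{i'}(s_i)|\leqslant\Lambda\rho. \tag{A.10}
$$

Every point of $\mathcal R(1)$ has the form $x=\sum_j\int_0^1e^{As}b_ju_j(s)\,ds$ with $0\leqslant u_j\leqslant1$. For a small $\delta>0$, the expressions

$$
y_{(j,i)}(x)=\delta^{-1}\int_0^1\lambda_iu_j\,ds,\qquad z(x)=\delta^{-3}\sum_j\int_0^1\omega u_j\,ds
$$

define linear functions of $x$, because the polynomials have degree less than the chain length. Put $\eta=1/(32N^3)$ and define the convex quadratic function

$$
\Psi(x)=\sum_a(2y_a^2-y_a)+\eta\operatorname{cut}(y)-z.
$$

We claim that a suitable rational $\delta=\Omega^{-O(1)}$ gives

$$
\eta\left(\operatorname{mc}(G)-\tfrac18\right)\leqslant\max_{\mathcal R(1)}\Psi\leqslant\eta\left(\operatorname{mc}(G)+\tfrac14\right). \tag{A.11}
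$$

Until $\delta$ is chosen, the factors $\Omega^{O(1)}$ do not depend on it.

*Lower estimate.* For $\chi\in\{0,1\}^N$, let $u_j$ be the indicator of the intervals of length $\delta$ centred at those $s_i$ with $\chi_{(j,i)}=1$. By (A.10), $y_a$ and $z$ differ from $\chi_a$ and $\sum_a\chi_a$ by at most $\delta\Omega^{O(1)}$. Hence $\Psi\geqslant\eta\operatorname{cut}(\chi)-\delta\Omega^{O(1)}$.

*Upper estimate.* It suffices to consider controls with $\Psi(x)\geqslant0$. Put

$$
\mu_{(j,i)}=\delta^{-1}\int_{I_i}u_j\,ds,\qquad\mu_*=\max_a\mu_a,\qquad\Delta=\delta\mu_*.
$$

Among functions with values in $[0,1]$ and a given integral, the indicator of an interval centred at $s_i$ minimizes the integral against any nondecreasing function of $|s-s_i|$. Therefore

$$
12\int_{I_i}\min\{\rho,\Delta\}^2u_j\,ds\geqslant\delta^3\mu_{(j,i)}^3. \tag{A.12}
$$

By (A.10) and (A.12), $z\geqslant\mu_*^3/r^3$. Also $|y_a|\leqslant\Omega^{O(1)}\mu_*$, so $\Psi\geqslant0$ implies $z\leqslant\Omega^{O(1)}(\mu_*+\mu_*^2)$. It follows that $\mu_*,z\leqslant\Omega^{O(1)}$.

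The Cauchy–Schwarz inequality now gives

$$
\int_0^1\rho u_j\,ds\leqslant(r\delta\mu_*)^{1/2}(r^3\delta^3z)^{1/2}\leqslant\delta^2\Omega^{O(1)}.
$$

By the last inequality in (A.10), $|y_a-\mu_a|\leqslant\delta\Omega^{O(1)}$.

Take $\delta$ small enough that $\Lambda r^2\Delta<1$. Use the second inequality in (A.10) where $\rho\leqslant r^2\Delta$, and the first elsewhere. This yields

$$
\omega\geqslant12(1-\Lambda r^2\Delta)\min\{\rho,\Delta\}^2.
$$

By (A.12), $z\geqslant\sum_a\mu_a^3-\delta\Omega^{O(1)}$. Consequently,

$$
\Psi(x)\leqslant-\sum_a\mu_a(\mu_a-1)^2+\eta\operatorname{cut}(\mu)+\delta\Omega^{O(1)}. \tag{A.13}
$$

Let $\chi_a\in\{0,1\}$ be nearest to $\mu_a$, and put $\xi=\mu-\chi$. Since $\mu_a\geqslant0$, we have $\mu_a(\mu_a-1)^2\geqslant\xi_a^2/2$. Moreover,

$$
\operatorname{cut}(\mu)\leqslant\operatorname{cut}(\chi)+2N^{3/2}\|\xi\|+N\|\xi\|^2.
$$

The first two terms in (A.13) therefore sum to at most

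$$
\eta\operatorname{mc}(G)+2\eta N^{3/2}\|\xi\|-\tfrac14\|\xi\|^2\leqslant\eta\operatorname{mc}(G)+4\eta^2N^3=\eta\left(\operatorname{mc}(G)+\tfrac18\right).
$$

Choose $\delta$ so that the error terms in both estimates are at most $\eta/8$. This proves (A.11).

*The target.* Choose a rational $\beta=\Omega^{-O(1)}$ with $\beta\|x\|^2\leqslant\eta/8$ on $\mathcal R(1)$, and set

$$
\mathcal M=\{x:\Psi(x)+\beta\|x\|^2\leqslant\eta(\theta-\tfrac12)\}.
$$

This is a nondegenerate ellipsoid with $0$ in its interior. Since $\Psi(x)\geqslant-\Omega^{O(1)}\|x\|$, its norm is at most $\Omega^{O(1)}$.

By (A.11), the maximum of $\Psi+\beta\|x\|^2$ on $\mathcal R(1)$ is at most $\eta(\theta-5/8)$ if $\operatorname{mc}(G)<\theta$, and at least $\eta(\theta-1/8)$ otherwise. This function has Lipschitz constant $\Omega^{O(1)}$ on $\mathcal R(1)+\mathcal B_1$. The required bounds on $J(\mathcal R(1),\mathcal M)$ follow.

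**Part (ii).** Take chains of length $2r$ and one additional coordinate vector $e_*$ with $Ae_*=0$. Use the $2m$ segments

$$
[-1,1]\,\frac{e_*\pm b_j}{2m}.
$$

Identify $p$ with its coordinate $p_*$ and polynomials $g_1,\dots,g_m$ of degree less than $2r$. Since $|x+y|+|x-y|=2\max\{|x|,|y|\}$,

$$
s(p,\mathcal R(1))=\frac1m\sum_{j=1}^m\int_0^1\max\{|p_*|,|g_j(s)|\}\,ds. \tag{A.14}
$$

We use two classical facts [20]. Markov's inequality gives $\max|g'|\leqslant8r^2\max|g|$ on $[0,1]$ for polynomials of degree less than $2r$. For the $r$ Chebyshev nodes of $[0,1]$, the Hermite–Fejér basis polynomials have degree less than $2r$, are nonnegative on $[0,1]$, sum to $1$, and interpolate the coordinate vectors. Thus any signs at these nodes are interpolated by a polynomial of degree less than $2r$ with $|g|\leqslant1$ on $[0,1]$.

Put $\beta=1/(4\theta)$ and $\delta=\beta^2/(256mr^2)$. Choose rational points $s_i\in[0,1]$ within $\beta/(32r^2)$ of the Chebyshev nodes, and put $y_{(j,i)}(p)=g_j(s_i)$. Define an ellipsoid by

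$$
s(p,\mathcal M)=(1-\delta)p_*+\delta q(p),\qquad q(p)^2=\frac{\operatorname{cut}(y(p))}{4\theta-2},\qquad q\geqslant0.
$$

Let $f(p)=s(p,\mathcal R(1))-s(p,\mathcal M)$.

Suppose that $\operatorname{mc}(G)\geqslant\theta$. Take $p_*=1$, and let the $g_j$ interpolate the signs of a maximum cut, with $|g_j|\leqslant1$. By Markov's inequality, the $y_a$ have these signs and moduli at least $1-\beta/4$. Hence

$$
q(p)\geqslant\frac{1-\beta/4}{\sqrt{1-2\beta}}\geqslant1+\frac\beta2.
$$

Formula (A.14) gives $s(p,\mathcal R(1))=1$, so $f(p)\leqslant-\delta\beta/2$. By (A.9), $J(\mathcal M,\mathcal R(1))\leqslant-\Omega^{-O(1)}$.

Suppose now that $\operatorname{mc}(G)\leqslant\theta-1$. Normalize any nonzero $p$ by

$$
\max\Bigl\{|p_*|,\ \max_j\max_{[0,1]}|g_j|\Bigr\}=1.
$$

Then $y(p)\in[-1,1]^N$. By convexity, $\operatorname{cut}(y(p))\leqslant4(\theta-1)$, so $q(p)\leqslant1-\beta$. Thus

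$$
f(p)\geqslant\bigl(s(p,\mathcal R(1))-|p_*|\bigr)+\delta\bigl(|p_*|-1+\beta\bigr).
$$

The first bracket is nonnegative. If $|p_*|\geqslant1-\beta/2$, we get $f(p)\geqslant\delta\beta/2$.

Otherwise some $|g_j|$ attains $1$. By Markov's inequality, it is at least $1-\beta/4$ on an interval of length $\beta/(32r^2)$. The first bracket is then at least $\beta^2/(128mr^2)=2\delta$, and $f(p)\geqslant\delta$.

By (A.9), these two cases give $J(\mathcal M,\mathcal R(1))\geqslant\Omega^{-O(1)}$.

Finally, add a sufficiently small multiple $\Omega^{-O(1)}I$ to the matrix of $\mathcal M$. This makes the ellipsoid nondegenerate and preserves both bounds after increasing $C$. All numbers in both constructions have polynomial bit length and are computable in polynomial time. □

### A.9. PROOF OF THEOREM 4

Under ETH there is $c_0>0$ such that $\operatorname{mc}(G)\geqslant\theta$ cannot be decided for simple graphs with $N$ vertices in time $2^{c_0N}\operatorname{poly}(N)$. This follows from the sparsification lemma [19] and the linear-size reductions from 3-SAT through not-all-equal satisfiability to maximum cut [21, Chapter 9]. Multiple edges are removed by subdividing every edge twice, which increases the maximum cut by twice the number of edges.

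Let $m'=m$ for (P2) and $m'=\lfloor m/2\rfloor$ for (P3), so that $m'\geqslant m/3$. Put $r=\lceil N/m'\rceil$ and add isolated vertices to reach $m'r$ vertices. Any unused input is assigned the zero segment.

First fix $\tau$. For large $N$ we have $r\geqslant\tau$, so Theorem 3 applies with $m'$. Let $\varepsilon$ be the largest power of two not exceeding $\Omega^{-C}$. An answer with tolerance $\varepsilon$ decides the cut problem. As $N\to\infty$,

$$
\ln(1/\varepsilon)=(C+o(1))\,r\ln r,\qquad\kappa(\tau,\varepsilon)=(C+o(1))\,r.
$$

For the second regime, use Theorem 3 with its parameter $\tau$ equal to $r$, so that $\Omega=m'e^r$. Supply the algorithm with the larger bound $\tau=\lceil C\log_2\Omega\rceil$ and with $\varepsilon=2^{-\tau}$. Its answer again decides the cut problem, and $\kappa\leqslant2\tau\leqslant3Cr$ for large $N$.

In both regimes, $m\kappa\leqslant10CN$ for large $N$, and $\ell=\operatorname{poly}(N)$. An algorithm with $c=c_0/(10C)$ would contradict ETH. □

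## REFERENCES

1. Balashov, M.V., Biglov, K.Z., and Tremba, A.A., On some problems with multivalued mappings, *Autom. Remote Control*, 2024, vol. 85, no. 5, pp. 491–511.
2. Althoff, M., Frehse, G., and Girard, A., Set propagation techniques for reachability analysis, *Annu. Rev. Control Robot. Auton. Syst.*, 2021, vol. 4, pp. 369–395.
3. Le Guernic, C. and Girard, A., Reachability analysis of linear systems using support functions, *Nonlinear Anal. Hybrid Syst.*, 2010, vol. 4, pp. 250–262.
4. Bak, S., Tran, H.-D., and Johnson, T.T., Numerical verification of affine systems with up to a billion dimensions, *Proc. HSCC*, 2019, pp. 23–32.
5. Althoff, M., Reachability analysis of large linear systems with uncertain inputs in the Krylov subspace, *IEEE Trans. Automat. Control*, 2020, vol. 65, no. 2, pp. 477–492.
6. Kulmburg, A. and Althoff, M., On the co-NP-completeness of the zonotope containment problem, *Eur. J. Control*, 2021, vol. 62, pp. 84–91.
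7. Kulmburg, A., Schäfer, L., and Althoff, M., Approximability of the containment problem for zonotopes and ellipsotopes, arXiv:2404.11185.
8. Eisenbrand, F., Rothvoss, T., Russo, M., and Skorupinski, R., Optimal zonotope containment via adaptive Gaussian sampling, arXiv:2605.04183.
9. Froese, V., Grillo, M., Hertrich, C., and Stargalla, M., Parameterized hardness of zonotope containment and neural network verification, arXiv:2509.22849.
10. Das, A., Froese, V., Grillo, M., et al., Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes, arXiv:2608.24865.
11. Korobov, V.I. and Sklyar, G.M., Time optimality and the power moment problem, *Math. USSR-Sb.*, 1989, vol. 62, no. 1, pp. 185–206.
12. Walther, U., Georgiou, T.T., and Tannenbaum, A., On the computation of switching surfaces in optimal control: a Gröbner basis approach, *IEEE Trans. Automat. Control*, 2001, vol. 46, no. 4, pp. 534–540.
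13. Newman, D.J., Rational approximation to $|x|$, *Michigan Math. J.*, 1964, vol. 11, pp. 11–14.
14. Andrews, R. and Wigderson, A., Constant-depth arithmetic circuits for linear algebra problems, *Proc. FOCS*, 2024.
15. Vigneron, A., Geometric optimization and sums of algebraic functions, *ACM Trans. Algorithms*, 2014, vol. 10, no. 1.
16. Binyamini, G. and Novikov, D., Complex cellular structures, *Ann. of Math.*, 2019, vol. 190, no. 1, pp. 145–248.
17. Basu, S., Pollack, R., and Roy, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Berlin: Springer, 2006.
18. Renegar, J., On the computational complexity and geometry of the first-order theory of the reals, Parts I–III, *J. Symbolic Comput.*, 1992, vol. 13, no. 3, pp. 255–352.
19. Impagliazzo, R., Paturi, R., and Zane, F., Which problems have strongly exponential complexity?, *J. Comput. Syst. Sci.*, 2001, vol. 63, no. 4, pp. 512–530.
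20. Cheney, E.W., *Introduction to Approximation Theory*, New York: McGraw-Hill, 1966.
21. Papadimitriou, C.H., *Computational Complexity*, Reading: Addison-Wesley, 1994.
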